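\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rep}{R^{\mathrm{EP}}}
\newcommand{\Rb}{R^{\mathrm{B}}}

\begin{document}

\title{A square-root threshold for ex-post surplus extraction with monotone interdependent values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single object auctions with $n$ agents whose signals are affiliated and whose values are arbitrary non-decreasing functions of all the signals, lying in $[0,1]$. Without single crossing or submodularity, we construct an ex-post incentive compatible and ex-post individually rational mechanism that earns the expected average of the $k$ highest values, less $O((\sqrt n/k)^{1/4})$. The worst-case shortfall of the best such mechanism vanishes if and only if $k/\sqrt n\to\infty$. Thus nearly the whole surplus can be extracted ex post when many more than $\sqrt n$ agents have values close to the highest. A small multiple of $\sqrt n$ is not enough: every ex-post mechanism may then lose nearly all the surplus while a Bayesian mechanism extracts nearly all of it. Under common values, the worst-case gap between Bayesian and ex-post revenue is exactly $n^ne^{-n}/n!$.
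\end{abstract}

\section{Introduction}

We ask how much a seller gives up by insisting on ex-post implementation when values are interdependent. There is one object and there are $n$ agents. Agent $i$ observes a signal $s_i$ and values the object at $v_i(s_1,\ldots,s_n)\in[0,1]$. We assume that the signals have a positive affiliated density and that every value is non-decreasing in every signal. The agents may be asymmetric, signals may be complements, and a signal may matter more to a rival than to its owner.

Goyal and Narayanan (2021) characterize the ex-post implementable allocation rules for values that are convex in one's own signal. They propose using the characterization to find optimal auctions. In the max model of Bergemann, Brooks and Morris (2020), with a mandatory sale, they find that ex-post and Bayesian revenue coincide. For general values the difficulty is that the agents' constraints interact. If an agent's value rises with her signal, a share given to her at one profile must also be given to her at all higher own signals. Commitments made at different profiles can then fall due at the same profile, where there is only one object to honor them.

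We determine how much competition removes this difficulty. Let $W_k$ be the expected average of the $k$ highest values, so that $W_1$ is the first-best surplus. Our main result (Theorem \ref{main}) is that in every environment some ex-post mechanism earns at least
\[
W_k-11\,(\sqrt n/k)^{1/4},
\]
and that no guarantee with a vanishing error is possible unless $k/\sqrt n\to\infty$. In particular, suppose that many more than $\sqrt n$ agents have values close to the highest. Then ex-post mechanisms are nearly efficient, extract nearly the whole surplus, and so nearly match every Bayesian mechanism. These agents may be a vanishing fraction of the market, and their identities may depend on all the signals. The incentive and participation constraints hold exactly at every profile.

Below the threshold the outcome can be the opposite. Theorem \ref{thin} gives environments with independent signals in which a small multiple of $\sqrt n$ agents have values close to one. A Bayesian mechanism earns almost one there, and every ex-post mechanism generates almost no surplus. For $k=n$, Theorem \ref{common} finds the exact worst-case shortfall, $n^ne^{-n}/n!$. This number is also the worst-case cost of ex-post implementation in the affiliated common value model.

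\medskip
{\bf Relation to the literature.} Efficient and optimal ex-post auctions are usually obtained under single crossing (Maskin 1992; Roughgarden and Talgam-Cohen 2016); see Chawla, Fu and Karlin (2014) for revenue approximation. Eden et al.\ (2018, 2019) and Feldman (2026) approximate welfare at every profile under approximate single crossing or submodularity. For general monotone values, Eden et al.\ (2018) show that only a $1/n$ fraction of welfare can be guaranteed at every profile. We keep general monotone values and evaluate performance under a prior.

Large markets with interdependent values are studied by McLean and Postlewaite (2015), who obtain approximate ex-post incentives, and by Kojima and Yamashita (2017), Hashimoto (2018) and Andreyanov and Sadzik (2021), who obtain exact ones. These papers treat richer allocation problems, and rely on structure that limits the effect of a single agent. We assume no informational smallness, replication or limit economy. One signal may determine all the values.

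Du (2018) and Brooks and Du (2021a) show that Bayesian mechanisms extract nearly the whole surplus in large common value auctions, under any information structure. The proportional rule and the worst-case environment in Theorem \ref{common} are adapted from Brooks and Du (2021a); see Brooks and Du (2021b) for the rule's use with unequal values. Our addition there is that, under affiliation, the guarantee can be met ex post. Two other ingredients also have known sources. Lemma \ref{influence} extends to affiliated signals the classical $\sqrt n$ bound on the total influence of a monotone function (O'Donnell 2014; see Al-Najjar and Smorodinsky 2000 for related bounds in economics). Our negative examples combine the form of values used by Eden et al.\ (2018) with the random monotone sets of Talagrand (1996).

Section 2 sets up the model and Section 3 gives the threshold. Section 4 compares ex-post and Bayesian revenue in thin markets and under common values. Proofs are in the appendix.

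\section{Model}

A seller offers one object to the agents in $N=\{1,\ldots,n\}$, where $n\ge2$. Agent $i$'s signal lies in an open interval $S_i$, and $S=\prod_iS_i$ is ordered coordinatewise.

\begin{definition}
An \textbf{environment} consists of non-decreasing Borel value functions $v_i:S\to[0,1]$ and a Borel density $f:S\to(0,\infty)$ for the signals. All marginal densities are finite, and $f$ is \textbf{affiliated}:
\[
f(s\vee s')f(s\wedge s')\ge f(s)f(s')\qquad\text{for all }s,s'\in S.
\]
\end{definition}

Independent signals are affiliated. Every marginal of an affiliated density is affiliated (Karlin and Rinott 1980; Milgrom and Weber 1982). We use the following consequence. Let $x\le x'$ be two realizations of some of the signals other than $s_j$, and let $I,X\subseteq S_j$ be intervals with $X$ lying above $I$. Integrating the affiliation inequality gives
\begin{equation}\label{mlr}
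\Pp(s_j\in X\mid x)\,\Pp(s_j\in I\mid x')\le \Pp(s_j\in X\mid x')\,\Pp(s_j\in I\mid x).
\end{equation}
In particular, $\Pp(s_j\le t\mid x)$ is non-increasing in $x$.

A mechanism $(q,p)$ specifies allocation probabilities $q_i(s)\ge0$, with $\sum_iq_i(s)\le1$, and integrable payments $p_i(s)$. It may depend on the environment.\footnote{Mechanisms are universally measurable. Some sets and prices below are defined by projections of Borel sets. Such projections are analytic, and hence universally measurable.} Agents are risk neutral, and the payoff from truthful reporting is $u_i(s)=q_i(s)v_i(s)-p_i(s)$.

\begin{definition}
A mechanism is \textbf{ex-post incentive compatible (EPIC)} if
\[
u_i(s)\ge q_i(t,s_{-i})v_i(s)-p_i(t,s_{-i})\qquad\text{for all }i,\ s\in S,\ t\in S_i.
\]
It is \textbf{ex-post individually rational (EPIR)} if $u_i(s)\ge0$ for all $i$ and $s$.
\end{definition}

Bayesian incentive compatibility (BIC) and interim individual rationality (IIR) require these inequalities only in expectation given $s_i$. The revenue of a mechanism is $\E\sum_ip_i$, and its surplus is $\E\sum_iq_iv_i$. Let $\Rep$ be the supremum of revenue over EPIC and EPIR mechanisms, and let $\Rb$ be the supremum over BIC and IIR mechanisms. Write $v_{(1)}(s)\ge\cdots\ge v_{(n)}(s)$ for the ordered values, and put
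\[
W_k=\frac1k\sum_{r=1}^k\E\,v_{(r)}.
\]
Then $0\le\Rep\le\Rb\le W_1$.

\section{Thick markets and ex-post implementation}

The benchmark $W_k$ is the surplus of a fully informed planner who may give no agent a share above $1/k$. We measure how far ex-post revenue can fall below it.

\begin{definition}
The \textbf{worst-case shortfall} $L(n,k)$ is the supremum of $W_k-\Rep$ over all environments with $n$ agents.
\end{definition}

\begin{theorem}\label{main}
For all $n\ge2$ and $1\le k\le n$,
\[
2^{-20}\min\Bigl\{1,\frac{\sqrt n}{k}\Bigr\}\ \le\ L(n,k)\ \le\ 11\Bigl(\frac{\sqrt n}{k}\Bigr)^{1/4}.
\]
Hence $L(n,k_n)\to0$ if and only if $k_n/\sqrt n\to\infty$.
\end{theorem}

The theorem locates the threshold but does not settle the rate of convergence above it. With these constants, the upper bound is informative only in very large markets.

Call a sequence of environments, indexed by $n$, \textbf{thick} if $W_1-W_{k_n}\to0$ for some $k_n$ with $k_n/\sqrt n\to\infty$. Since $\Rep\le\Rb\le W_1$, we obtain the following.

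\begin{corollary}
Along every thick sequence of environments, $W_1-\Rep\to0$ and $\Rb-\Rep\to0$.
\end{corollary}

For example, let the agents form industries, each much larger than $\sqrt n$, and let the members of industry $a$ share an arbitrary non-decreasing value $c_a(s)\in[0,1]$. This market is thick, although a firm's good news may favor another industry. Private components are also allowed. With a fixed number of equal industries and independent uniform signals on $(0,1)$, the values $v_i=(s_i+c_a(s))/2$ give a thick market.

We now describe the mechanism. An \textbf{offer} to agent $i$ is a set $O\subseteq S$ that is closed under raising $s_i$. When the reports lie in $O$, she receives a fixed share of the object at the unit price
\begin{equation}\label{price}
\inf\{v_i(t,s_{-i}):(t,s_{-i})\in O\}.
\end{equation}
Given $s_{-i}$, types inside $O$ value the object at least at this price, and types outside $O$ value it at most at this price. Truthful reporting is therefore optimal and yields a non-negative payoff. Payoffs add across offers. So any sum or integral of offers is an EPIC and EPIR mechanism, provided the shares never total more than one.

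We would like to divide the object among the agents whose rounded values are at least the rounded $k$th highest value. Both that rounded value and the number of these agents can rise with an agent's report. The seller would then like to reduce her share, but an offer cannot be withdrawn. The first lemma bounds how many agents are likely to cause such a change. A set is \textbf{increasing} if it is closed under raising any signal.

\begin{lemma}\label{influence}
Let $0<\eta\le1/2$ and $\gamma(a)=\min\{a/\eta,\,1-a\}$. For every increasing Borel set $A$,
\[
\sum_{j\in N}\E\,\gamma\bigl(\Pp(A\mid s_{-j})\bigr)\le\sqrt{n/\eta}.
\]
\end{lemma}

The seller can afford to exclude these agents. That alone is not sufficient, because unlikely reports must also be honored, and feasibility must hold at every profile. We therefore set aside a small reserve of the object and cancel every offer that could overrun it. The second lemma, which is the main step, shows that few offers are lost. In it, $A_i$ is the event that agent $i$ has a high value, and $D$ is the region in which the seller wants to serve such agents.

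\begin{lemma}\label{offers}
Let $A_1,\ldots,A_n,G,H$ be increasing Borel sets. Put $D=G\setminus H$ and $K=\sum_i\one_{A_i}$. Suppose that $K\le m$ on $D$ for an integer $m\ge4\sqrt n$, and let $\theta=(\sqrt n/m)^{1/2}$. Then there are offers $O_i\subseteq A_i$, one for each agent, such that
\begin{enumerate}
\item[(a)] $\sum_i\one_{O_i}\le K\one_D+2\theta m$ at every profile;
\item[(b)] $\sum_i\Pp(O_i)\ge\E[K\one_D]-3\theta m$.
\end{enumerate}
\end{lemma}

Neither affiliation nor monotonicity in the other agents' signals can be dropped from Theorem \ref{main}.

\begin{proposition}\label{needed}
(i) If $f$ need not be affiliated, then for every $n\ge2$ there is a common value example with $W_n-\Rep\ge1/5$. (ii) If $v_i$ need only be increasing in $s_i$, then for all large $n$ there is an example with independent signals and $W_{\lfloor n/4\rfloor}-\Rep\ge1/5$.
\end{proposition}

\section{Ex-post and Bayesian revenue}

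The corollary says that the two solution concepts give nearly the same revenue in thick markets. We now show that they can differ almost completely below the threshold, and we compute their worst-case difference under common values.

\subsection{Thin markets}

\begin{theorem}\label{thin}
For every $\delta\in(0,1)$ there is $c>0$ with the following property. For all large $n$ there is an environment with independent uniform signals on $(0,1)$, in which $v_i$ is $\delta s_i/6$ plus a function of $s_{-i}$, such that
\begin{enumerate}
\item[(i)] $W_k\ge1-\delta$ for all $k\le c\sqrt n$;
\item[(ii)] some BIC and EPIR mechanism has revenue at least $1-\delta$;
\item[(iii)] every EPIC mechanism has surplus at most $\delta$.
\end{enumerate}
\end{theorem}

The signals are independent and the Bayesian mechanism is EPIR, so the gap comes from the incentive constraints alone.

The theorem also qualifies Proposition 2 of Goyal and Narayanan (2021), which states that allocating to the highest ironed virtual value is optimal when values increase strictly in one's own signal. Here the virtual value $v_i-\delta(1-s_i)/6$ is increasing in $s_i$ and needs no ironing. The expected highest virtual value is at least $1-2\delta$. If the proposed rule were ex-post implementable, it would earn this amount, contradicting (iii) when $\delta<1/3$. That proposition therefore needs a further hypothesis, such as single crossing of the virtual values.

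\subsection{Common values}

When all agents have the same value function, as in the additive and max models, $W_n$ is the whole surplus. For the benchmark $W_n$ an explicit rule gives the best possible guarantee. Let $F_i(\cdot\mid s_1,\ldots,s_{i-1})$ be the conditional distribution function of $s_i$ given the preceding signals, and define
\begin{equation}\label{prop}
y_i(s)=-\log\bigl(1-F_i(s_i\mid s_1,\ldots,s_{i-1})\bigr),\qquad
q_i(s)=\frac{y_i(s)}{\max\{n,\ \sum_jy_j(s)\}}.
\end{equation}
An agent's share is proportional to how surprisingly high her report is. The allocation rule does not depend on the value functions.

\begin{theorem}\label{common}
Let $\kappa_n=n^ne^{-n}/n!$.
\begin{enumerate}
\item[(i)] In every environment, there are payments that make the rule \eqref{prop} EPIC and EPIR, with revenue at least $W_n-\kappa_n$.
\item[(ii)] The supremum of $\Rb-\Rep$ over common value environments with $n$ agents is $\kappa_n$. Moreover, $L(n,n)=\kappa_n$.
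\end{enumerate}
\end{theorem}

By Stirling's formula, $\kappa_n<1/\sqrt{2\pi n}$. With a hundred agents, ex-post implementation thus costs less than $0.04$ in every affiliated environment with a non-decreasing common value in $[0,1]$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al-Najjar, N., and R. Smorodinsky. 2000. ``Pivotal players and the characterization of influence.'' \emph{Journal of Economic Theory} 92.

Andreyanov, P., and T. Sadzik. 2021. ``Robust mechanism design of exchange.'' \emph{Review of Economic Studies} 88.

Bergemann, D., B. Brooks, and S. Morris. 2020. ``Countering the winner's curse: Optimal auction design in a common value model.'' \emph{Theoretical Economics} 15.

Brooks, B., and S. Du. 2021a. ``Optimal auction design with common values: An informationally robust approach.'' \emph{Econometrica} 89.

Brooks, B., and S. Du. 2021b. ``Maxmin auction design with known expected values.'' Working paper.

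Chawla, S., H. Fu, and A. Karlin. 2014. ``Approximate revenue maximization in interdependent value settings.'' arXiv:1408.4424.

Cr\'emer, J., and R. McLean. 1988. ``Full extraction of the surplus in Bayesian and dominant strategy auctions.'' \emph{Econometrica} 56.

Du, S. 2018. ``Robust mechanisms under common valuation.'' \emph{Econometrica} 86.

Eden, A., M. Feldman, A. Fiat, and K. Goldner. 2018. ``Interdependent values without single-crossing.'' arXiv:1806.03865.

Eden, A., M. Feldman, A. Fiat, K. Goldner, and A. Karlin. 2019. ``Combinatorial auctions with interdependent valuations: SOS to the rescue.'' arXiv:1903.08384.

Feldman, M. 2026. ``(Almost) tight welfare guarantees for auctions with interdependent values.'' arXiv:2612.01633.

Goyal, S., and A. Narayanan. 2021. ``Ex-post implementation with interdependent values.'' arXiv:2108.09580.

Hashimoto, T. 2018. ``The generalized random priority mechanism with budgets.'' \emph{Journal of Economic Theory} 177.

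Karlin, S., and Y. Rinott. 1980. ``Classes of orderings of measures and related correlation inequalities I.'' \emph{Journal of Multivariate Analysis} 10.

Kojima, F., and T. Yamashita. 2017. ``Double auction with interdependent values: Incentives and efficiency.'' \emph{Theoretical Economics} 12.

Maskin, E. 1992. ``Auctions and privatization.'' In \emph{Privatization}, edited by H. Siebert. Mohr.

McAfee, R. P., J. McMillan, and P. Reny. 1989. ``Extracting the surplus in the common-value auction.'' \emph{Econometrica} 57.

McLean, R., and A. Postlewaite. 2015. ``Implementation with interdependent valuations.'' \emph{Theoretical Economics} 10.

Milgrom, P., and R. Weber. 1982. ``A theory of auctions and competitive bidding.'' \emph{Econometrica} 50.

O'Donnell, R. 2014. \emph{Analysis of Boolean Functions}. Cambridge University Press.

Rosenblatt, M. 1952. ``Remarks on a multivariate transformation.'' \emph{Annals of Mathematical Statistics} 23.

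Roughgarden, T., and I. Talgam-Cohen. 2016. ``Optimal and robust mechanism design with interdependent values.'' \emph{ACM Transactions on Economics and Computation} 4.

Talagrand, M. 1996. ``How much are increasing sets positively correlated?'' \emph{Combinatorica} 16.

\endgroup

\appendix
\section{Proofs}

An \emph{$i$-line} is the set of profiles obtained by fixing $s_{-i}$ and varying $s_i$. An increasing set meets each line in an upper interval, possibly empty.

\begin{proof}[\textbf{Proof of Lemma \ref{influence}}]
Let $U_j(s)$ be the conditional distribution function of the $j$th signal given $s_{-j}$, evaluated at $s_j$. Put $\xi_j=\one\{U_j>1-\eta\}-\eta$. Given $s_{-j}$, the variable $U_j$ is uniform, so $\xi_j$ has mean zero and variance $\eta(1-\eta)$.

The function $\xi_j$ is non-decreasing in $s_j$. By \eqref{mlr}, $\xi_i$ is non-increasing in $s_j$ for $i\ne j$. Oppositely monotone functions of one variable have non-positive covariance, so $\E[\xi_i\xi_j\mid s_{-j}]\le0$. Hence $\operatorname{Var}(\sum_j\xi_j)\le n\eta(1-\eta)$. By the Cauchy--Schwarz inequality,
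\[
\sum_j\E[\one_A\xi_j]=\operatorname{Cov}\Bigl(\one_A,\sum_j\xi_j\Bigr)\le\tfrac12\sqrt{n\eta(1-\eta)}.
\]
Write $a=\Pp(A\mid s_{-j})$. On a $j$-line, both $A$ and $\{U_j>1-\eta\}$ are upper intervals, so
\[
\E[\one_A\xi_j\mid s_{-j}]=\min\{a,\eta\}-a\eta=\min\{a(1-\eta),\,\eta(1-a)\}\ge\eta(1-\eta)\gamma(a).
\]
The sum in the lemma is therefore at most $\frac12\sqrt{n/(\eta(1-\eta))}\le\sqrt{n/\eta}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{offers}}]
Set $\eta=\theta^2\le1/4$. The bound in Lemma \ref{influence} is then $\sqrt n/\theta=\theta m$. Define the intervals
\[
I_i(s_{-i})=\{t:(t,s_{-i})\in D\cap A_i\},\qquad X_i(s_{-i})=\{t:(t,s_{-i})\in H\}.
\]
Since $H$ is increasing and disjoint from $D$, the interval $X_i$ lies above $I_i$. Any signal above a point of $I_i$ gives a profile in $G\cap A_i$, and so belongs to $I_i\cup X_i$. Thus, if $I_i$ is nonempty, $I_i\cup X_i$ is an upper interval on which $A_i$ holds.

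Call an $i$-line \emph{good} if
\[
\Pp(H\mid s_{-i})<\eta\,\Pp(D\cap A_i\mid s_{-i}).
\]
On a good line, $I_i$ has positive probability. Let $H_j$ be the set of profiles in $H$ whose $j$-line is good. Call an $i$-line \emph{congested} if $\sum_{j\ne i}\one_{H_j}>\theta m$ at some point of it. Let $O_i$ consist of $I_i\cup X_i$ on each $i$-line that is good and not congested, and of nothing on the other $i$-lines. Then $O_i$ is an offer contained in $A_i$.

We first check (a). A profile in $D$ lies in at most $K$ offers, and a profile outside $D\cup H$ lies in none. Suppose $s\in H\cap O_i$. Any other $j$ with $s\in O_j$ has $s\in H_j$. The $i$-line through $s$ is not congested, so $s$ lies in at most $\theta m+1\le2\theta m$ offers.

For (b), note that $\E[K\one_D]=\sum_i\Pp(D\cap A_i)$. We bound the part of this sum carried by discarded lines. On an $i$-line that is not good, $\Pp(D\cap A_i\mid s_{-i})$ is at most both $\Pp(H\mid s_{-i})/\eta$ and $1-\Pp(H\mid s_{-i})$. By Lemma \ref{influence} applied to $H$, these lines carry at most $\theta m$ in total.

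To treat the congested lines, define for $i\ne j$
\begin{align*}
C_{ij}&=\{s:(t,s_{-i})\in H_j\text{ for some }t\ge s_i\},\\
T_{ij}&=\{s:(t,s_{-i})\in D\cap A_j\text{ for some }t\ge s_i\}.
\end{align*}

\begin{claim}\label{transfer}
$\Pp(C_{ij}\mid s_{-j})\le\eta\,\Pp(T_{ij}\mid s_{-j})$ for every $s_{-j}$.
\end{claim}

\begin{proof}[Proof of Claim \ref{transfer}]
Fix $s_{-j}$. For $t\ge s_i$, let $x_t$ be $s_{-j}$ with $s_i$ replaced by $t$. The section of $C_{ij}$ at $s_{-j}$ is the union of the sets $X_j(x_t)$ over those $t\ge s_i$ for which the $j$-line at $x_t$ is good. Take such a $t$, and write $X=X_j(x_t)$ and $I=I_j(x_t)$. Since $s_{-j}\le x_t$, inequality \eqref{mlr} gives
\[
\Pp(s_j\in X\mid s_{-j})\le\frac{\Pp(s_j\in X\mid x_t)}{\Pp(s_j\in I\mid x_t)}\,\Pp(s_j\in I\mid s_{-j})\le\eta\,\Pp(T_{ij}\mid s_{-j}).
\]
The last step uses goodness and the fact that $I$ lies in the section of $T_{ij}$ at $s_{-j}$. The sets $X_j(x_t)$ are upper intervals of $S_j$, so the probability of their union is the supremum of their probabilities.
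\end{proof}

\begin{claim}\label{pairs}
$\sum_i\sum_{j\ne i}\Pp(D\cap A_i\cap C_{ij})\le2\eta m^2$.
\end{claim}

\begin{proof}[Proof of Claim \ref{pairs}]
Fix a $j$-line, and write $\Pp'$ for probability conditional on it. By Claim \ref{transfer},
\begin{align*}
\Pp'(D\cap A_i\cap C_{ij})&\le\min\{\eta\,\Pp'(T_{ij}),\ \Pp'(D\cap A_i)\}\\
&\le\eta\,\Pp'(T_{ij}\cap A_i)+\min\{\eta(1-\Pp'(A_i)),\ \Pp'(D\cap A_i)\}.
\end{align*}
We sum the two terms on the right separately.

A profile $s$ lies in at most $m^2$ of the sets $T_{ij}\cap A_i$. Indeed, if it lies in one of them, it lies below a point of $D$. Then $K(s)\le m$, so there are at most $m$ choices of $i$. Fix $i$, and choose a witness $t_j$ for each $j$ with $s\in T_{ij}$. At the largest witness $t$, the profile $(t,s_{-i})$ belongs to $D$ and to all the corresponding sets $A_j$. So there are at most $m$ choices of $j$. The first terms therefore contribute at most $\eta m^2$ in expectation.

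The second term is at most $\eta\gamma(\Pp'(A_i))$, and it is zero unless the line meets $D\cap A_i$. The intersections of $A_1,\ldots,A_n$ with the line are nested. List them from largest to smallest. The $r$th is the intersection of the line with $\{K\ge r\}$, and it can meet $D$ only if $r\le m$. Hence the second terms, summed over $i$, are at most
\[
\eta\sum_{r=1}^m\gamma\bigl(\Pp(K\ge r\mid s_{-j})\bigr).
\]
Take expectations, sum over $j$, and apply Lemma \ref{influence} to each increasing set $\{K\ge r\}$. The result is at most $\eta m\cdot\theta m\le\eta m^2$.
\end{proof}

Suppose that $s\in D\cap A_i$ and that its $i$-line is congested. The congestion occurs at a point of $H$, and hence above $s$. So $s\in C_{ij}$ for more than $\theta m$ agents $j\ne i$. By Claim \ref{pairs}, the congested lines carry at most $2\eta m^2/(\theta m)=2\theta m$ in total. Adding the two losses proves (b).
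\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
\emph{Upper bound.} Put $\theta_m=(\sqrt n/m)^{1/2}$. We construct, for each $k$, an EPIC and EPIR mechanism with revenue at least
\begin{equation}\label{kth}
\E\,v_{(k)}-8\sqrt{\theta_k}.
\end{equation}
Averaging the mechanisms for $1,\ldots,k$ then gives the upper bound, since $\frac1k\sum_{r\le k}r^{-1/4}\le\frac43k^{-1/4}$. We may assume $\sqrt{\theta_k}<1/8$, as otherwise keeping the object achieves \eqref{kth}. In particular, $k\ge4\sqrt n$.

Let $M=\lceil1/(3\sqrt{\theta_k})\rceil$, and let $K_\ell$ be the number of agents with $v_i\ge\ell/M$. For $\ell=1,\ldots,M$ and every integer $m\ge k$, apply Lemma \ref{offers} with
\[
A_i=\{v_i\ge\ell/M\},\qquad G=\{K_\ell\ge k\},\qquad H=\{K_\ell>m\}\cup\{K_{\ell+1}\ge k\}.
\]
Write $D^{\ell m}$ for $G\setminus H$ and $O_i^{\ell m}$ for the resulting offers. Let $w_m=1/(m(m+1))$. Since $\sum_{m\ge r}w_m=1/r$,
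\begin{equation}\label{partition}
\sum_{m\ge k}w_mK_\ell\one_{D^{\ell m}}=\one\{K_\ell\ge k>K_{\ell+1}\}=\one\{\lfloor Mv_{(k)}\rfloor=\ell\}.
\end{equation}
Also,
\begin{equation}\label{errors}
\sum_{m\ge k}w_m\theta_mm=n^{1/4}\sum_{m\ge k}\frac1{\sqrt m\,(m+1)}\le2n^{1/4}\sum_{m\ge k}\Bigl(\frac1{\sqrt m}-\frac1{\sqrt{m+1}}\Bigr)=2\theta_k.
\end{equation}
Attach the share $w_m/(1+4M\theta_k)$ to the offer $O_i^{\ell m}$. By Lemma \ref{offers}(a), \eqref{partition} and \eqref{errors}, the shares total at most one at every profile. With the prices \eqref{price}, we therefore have an EPIC and EPIR mechanism.

The unit price of $O_i^{\ell m}$ is at least $\ell/M$. By Lemma \ref{offers}(b), \eqref{partition} and \eqref{errors}, revenue is at least
\[
\frac1{1+4M\theta_k}\sum_{\ell=1}^M\frac\ell M\Bigl(\Pp(\lfloor Mv_{(k)}\rfloor=\ell)-6\theta_k\Bigr)\ \ge\ \E\,v_{(k)}-\frac1M-10M\theta_k.
\]
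Finally, $1/M+10M\theta_k\le(3+\frac{10}3)\sqrt{\theta_k}+10\theta_k\le8\sqrt{\theta_k}$. This proves \eqref{kth}.

\medskip
\emph{Lower bound.} We use a family of examples that will also serve in the next two proofs. Fix $\rho,\varepsilon\in(0,1)$. Let the signals be independent and uniform on $(0,1)$, and put $b_i=\one\{s_i>1-\rho\}$ and $h=\sum_ib_i$. Given $g:\{0,1\}^n\to\{0,1\}$, define
\begin{equation}\label{family}
g_i=g(1,b_{-i}),\qquad v_i=(1-\varepsilon)g_i+\varepsilon s_i.
\end{equation}
This is an environment whenever $g$ is non-decreasing.

\begin{claim}\label{bottleneck}
With the values \eqref{family}, every EPIC mechanism and every $\phi:\{0,1\}^n\to\{0,1\}$ satisfy
$\E\sum_iq_i\,\phi(1,b_{-i})\le\Pp(\phi(b)=1)/\rho$.
\end{claim}

\begin{proof}[Proof of Claim \ref{bottleneck}]
The value $v_i$ is strictly increasing in $s_i$. Adding the incentive constraints of two types shows that $q_i$ is non-decreasing in $s_i$. Hence $\rho\,\E[q_i\mid s_{-i}]\le\E[q_ib_i\mid s_{-i}]$. Multiply by $\phi(1,b_{-i})$, take expectations and sum over $i$. The claim follows because $b_i\phi(1,b_{-i})\le\phi(b)$ and $\sum_iq_i\le1$.
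\end{proof}

Declare each $d$-element subset of $N$ a \emph{coalition}, independently with probability $\omega$. Let $g^0(b)=1$ if some coalition has $b_i=1$ for all its members, and let $g^0(b)=0$ otherwise. This function is non-decreasing. Let $K(b)$ count the agents with $b_i=0$ and $g^0(1,b_{-i})=1$.

\begin{claim}\label{many}
Let $0<x\le n/8$. Fix $b$ with $h\le n/2$ and $\omega\binom h{d-1}\ge8x/n$. Then $K(b)<x$ with probability at most $2/x$ over the choice of coalitions.
\end{claim}

\begin{proof}[Proof of Claim \ref{many}]
An agent $i$ with $b_i=0$ is counted if some coalition consists of $i$ and $d-1$ agents with $b_j=1$. For different $i$ these events concern different subsets, so they are independent. Each has probability at least $1-e^{-8x/n}\ge4x/n$. Thus $K(b)$ is at least a binomial variable with mean $\nu\ge2x$. By Chebyshev's inequality, that variable is below $\nu/2$ with probability at most $4/\nu\le2/x$.
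\end{proof}

Suppose first that $\sqrt n\le k\le2^{-14}n$. Take
\[
\rho=\tfrac12,\qquad h_0=\lfloor n/2\rfloor,\qquad d=2^{11}k,\qquad\omega=2^{-8}\Big/\binom{h_0}d,\qquad g=\max\{g^0,\one\{h>h_0\}\}.
\]
Note that $d\le n/8$. If $h\ge h_0$, at least $n/2\ge k$ agents have $g_i=1$. Hence
\[
W_k\ge\Pp(h\ge h_0)+\Pp(h<h_0,\,K\ge k)-\varepsilon.
\]
If $h<h_0$, then $g_i=\phi(1,b_{-i})$ for $\phi=g^0\one\{h\le h_0\}$. Under EPIR, revenue is at most surplus. So Claim \ref{bottleneck} gives $\Rep\le\Pp(h\ge h_0)+2\Pp(\phi=1)+\varepsilon$, and
\begin{equation}\label{gap}
W_k-\Rep\ge\Pp(h<h_0,\,K\ge k)-2\Pp(\phi=1)-2\varepsilon.
\end{equation}
We average the right side over the coalitions. Let $\mu=\Pp(h=h_0)$. This is the largest binomial probability, and $\mu\ge1/(2\sqrt n)$. By a union bound, the average of $\Pp(\phi=1)$ is at most
\[
\mu\sum_{j\le h_0}\omega\binom jd\le2^{-8}\mu\sum_{j\le h_0}(j/h_0)^d\le2^{-8}\mu\Bigl(1+\frac{h_0}d\Bigr)\le2^{-8}\,\frac{\mu n}d.
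\]
Next let $\Delta=\lfloor n/(8d)\rfloor$, so that $n/(16d)\le\Delta\le\sqrt n/8$. Suppose $h_0-\Delta\le h<h_0$. Since $h_0-d\ge n/4$,
\[
\omega\binom h{d-1}=\frac{2^{-8}d}{h_0-d+1}\prod_{r=0}^{d-2}\frac{h-r}{h_0-r}\ge\frac{2^{-7}d}n\Bigl(1-\frac{4\Delta d}n\Bigr)\ge\frac{8k}n.
\]
By Claim \ref{many}, $K\ge k$ with probability at least $1/2$ at each such $b$. For $1\le j\le\Delta$, the ratio $\Pp(h=h_0-j)/\Pp(h=h_0-j+1)$ is at least $1-4j/n$. So each of these $\Delta$ values of $h$ has probability at least $\mu(1-4\Delta^2/n)\ge\mu/2$. The average of the first term in \eqref{gap} is therefore at least $\Delta\mu/4\ge2^{-6}\mu n/d$.

Some choice of coalitions thus gives $W_k-\Rep\ge2^{-7}\mu n/d-2\varepsilon$. Letting $\varepsilon\to0$ yields $L(n,k)\ge2^{-19}\sqrt n/k$.

If $k>2^{-14}n$, we use Theorem \ref{common}, whose proof does not rely on this one. Since $L(n,k)$ is non-increasing in $k$,
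\[
L(n,k)\ge\kappa_n\ge1/(e\sqrt n)\ge2^{-19}\sqrt n/k.
\]
Finally, if $k<\sqrt n$, then $L(n,k)\ge L(n,\lceil\sqrt n\rceil)\ge2^{-20}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{needed}}]
(i) Let $M$ be a large integer, $S_i=(0,M+1)$ and $h=\sum_i\lfloor s_i\rfloor$. The common value is $1/2$ if $h<M$, and $1$ otherwise. Spread probability $1/2$ uniformly over each of the sets $Z_0=\{h=M-1\}$ and $Z_1=\{h=M\}$. Then $W_n=3/4$. The ratio of the volume of $Z_0$ to that of $Z_1$ is $r=M/(M+n-1)$.

For $s\in Z_0$, EPIC and EPIR give $u_i(s_i+1,s_{-i})\ge q_i(s)/2$. This translation maps $Z_0$ into $Z_1$. So the agents' total expected payoff is at least $r$ times the surplus generated on $Z_0$. That surplus is at most $1/4$, and so revenue is at most $1/2+(1-r)/4$. Let $M$ grow, and mix in a small amount of the uniform density to make $f$ positive. Total payments are at most one at every profile, so the mixing raises the revenue bound by at most its weight.

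(ii) In \eqref{family}, take $\rho=2/3$ and $g=\one\{h\text{ is even}\}$. If $h$ is even, the agents with $b_i=1$ have $g_i=1$. If $h$ is odd, those with $b_i=0$ do. Hence $W_{\lfloor n/4\rfloor}\ge1-\varepsilon-o(1)$. Claim \ref{bottleneck} with $\phi=g$ gives $\Rep\le3/4+\varepsilon+o(1)$. Take $\varepsilon=1/100$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thin}}]
Use \eqref{family} with $g=g^0$ and
\[
\rho=\varepsilon=\delta/6,\qquad c=\rho^2/80,\qquad d=\lfloor\rho\sqrt n/4\rfloor,\qquad\omega=\rho^2\Big/\Bigl[\binom nd\rho^d\Bigr].
\]
Here $\omega\le1$ because $\binom nd\rho^d\ge(n\rho/d)^d\ge1$. By a union bound, the average of $\Pp(g=1)$ over the coalitions is at most $\rho^2$.

By Chebyshev's inequality, $|h-n\rho|\le\sqrt n$ with probability at least $1-\rho$. For such $h$ and large $n$, we have $h\le n/2$ and
\[
\omega\binom h{d-1}\ge\frac{\rho d}n\Bigl(\frac{h-d}{n\rho}\Bigr)^{d-1}\ge\frac{\rho d}n\Bigl(1-\frac{2d}{\rho\sqrt n}\Bigr)\ge\frac{\rho d}{2n}\ge\frac{8c\sqrt n}n.
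\]
By Claim \ref{many}, the average of $\Pp(K<c\sqrt n)$ is at most $2\rho$ for large $n$. We can therefore fix coalitions for which
\[
\Pp(g=1)/\rho+\Pp(K<c\sqrt n)\le3\rho.
\]
Then $W_k\ge(1-\rho)(1-3\rho)\ge1-\delta$ for $k\le c\sqrt n$, which is (i). By Claim \ref{bottleneck} with $\phi=g$, every EPIC mechanism has surplus at most $3\rho+\rho\le\delta$, which is (iii).

For (ii), let $a_i=(1-b_i)g_i/K$, with $a_i=0$ if $K=0$. Put $\alpha_i=\E a_i$ and $Z=\sum_j\alpha_jb_j$. Since $\sum_ia_i\le1$, we have $Z\le1$ and $\E Z\le\rho$. The rule
\[
q_i=(1-\rho)(1-Z)a_i+\alpha_ib_i
\]
is feasible. A report with $b_i=1$ wins with probability $\alpha_i$, whatever the others report. A report with $b_i=0$ wins with interim probability $\beta_i\le(1-\rho)\E[a_i\mid b_i=0]=\alpha_i$. Charge
\[
p_i=(1-\rho)g_iq_i+\rho(1-\rho)(\alpha_i-\beta_i)b_i.
\]
The quantity $g_i$ does not depend on $i$'s report. So type $s_i$ expects $\rho s_i\beta_i$ from a report with $b_i=0$, and an additional $\rho(s_i-1+\rho)(\alpha_i-\beta_i)$ from a report with $b_i=1$. Hence the mechanism is BIC. The truthful ex-post payoff is $\rho s_iq_i\ge0$ if $b_i=0$, and at least $\rho\alpha_i(s_i-1+\rho)\ge0$ if $b_i=1$. Hence it is EPIR. Its revenue is at least
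\[
(1-\rho)^2\,\E\bigl[(1-Z)\one\{K\ge1\}\bigr]\ge(1-\rho)^2(1-4\rho)\ge1-\delta.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{common}}]
(i) Given the preceding signals, $y_i$ is an increasing bijection from $S_i$ to $(0,\infty)$, and it has the standard exponential distribution. So $s\mapsto y(s)$ is a bijection onto $(0,\infty)^n$, and $y_1,\ldots,y_n$ are independent standard exponentials (Rosenblatt 1952). By \eqref{mlr}, $y_j$ is non-increasing in $s_i$ for $i\ne j$.

The inverse map $\sigma$ is non-decreasing. To see this, let $y(s)\le y(s')$ and suppose inductively that $s_j\le s'_j$ for all $j<i$. Then $y_i(s_i,s'_{-i})\le y_i(s)\le y_i(s')$, so $s_i\le s'_i$.

Write $Y=\sum_jy_j$ and $Q_i(y)=y_i/\max\{n,Y\}$. The function $Q_i$ is strictly increasing in $y_i$ and non-increasing in the other coordinates. Hence $q_i(s)=Q_i(y(s))$ is increasing in $s_i$, and each set $\{q_i\ge z\}$ is an offer. Let $\pi_i(z,s_{-i})$ be its price \eqref{price}, and charge
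\[
p_i(s)=\int_0^{q_i(s)}\pi_i(z,s_{-i})\,dz.
\]
This mechanism is EPIC and EPIR. The next claim compares its prices with those that would arise if the independent variables $y_i$ were the signals.

\begin{claim}\label{linkage}
If $y=y(s)$ and $0<x<y_i$, then $\pi_i(Q_i(x,y_{-i}),s_{-i})\ge v_i(\sigma(x,y_{-i}))$.
\end{claim}

\begin{proof}[Proof of Claim \ref{linkage}]
The profile $s$ belongs to the offer. So in \eqref{price} it suffices to consider profiles $s'=(t,s_{-i})$ in the offer with $t\le s_i$. For $y'=y(s')$ we have $y'_{-i}\ge y_{-i}$. Therefore
\[
Q_i(y'_i,y_{-i})\ge Q_i(y')\ge Q_i(x,y_{-i}),
\]
which gives $y'_i\ge x$. Thus $y'\ge(x,y_{-i})$ and $s'\ge\sigma(x,y_{-i})$. The claim follows because $v_i$ is non-decreasing.
\end{proof}

Changing variables, we obtain $p_i\ge\int_0^{y_i}v_i(\sigma(x,y_{-i}))\,\partial_iQ_i(x,y_{-i})\,dx$. For a standard exponential $y_i$ and any $\varphi\ge0$, Fubini's theorem gives $\E\int_0^{y_i}\varphi(x)\,dx=\E\varphi(y_i)$. So revenue is at least $\E\sum_iv_i\,\partial_iQ_i$.

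If $Y<n$, then $\partial_iQ_i=1/n$. If $Y>n$, then $\partial_iQ_i=(Y-y_i)/Y^2\le1/n$, and these derivatives sum to $(n-1)/Y$. Since $v_i\le1$, almost surely
\[
\sum_iv_i\,\partial_iQ_i\ge\frac1n\sum_iv_i-\Bigl(1-\frac{n-1}Y\Bigr)\one\{Y>n\}.
\]
The density of $Y$ is $\psi(x)=x^{n-1}e^{-x}/(n-1)!$, and $(1-(n-1)/x)\psi(x)=-\psi'(x)$. The last term therefore has expectation $\psi(n)=\kappa_n$. This proves (i).

\medskip
(ii) By (i), $L(n,n)\le\kappa_n$. Under common values $\Rb\le W_n$, so also $\Rb-\Rep\le\kappa_n$. It remains to find common value environments with $\Rb=W_n$ and with $W_n-\Rep$ arbitrarily close to $\kappa_n$.

Let $S_i=(0,\infty)$, and let $f_0$ be the density of independent standard exponentials, with expectation $\E_0$. For a positive integer $M$, put
\[
\tau=n/M,\qquad b_i=\min\{\lfloor s_i/\tau\rfloor,M\},\qquad v=\min\Bigl\{1,\ \exp\Bigl(\tau\sum_ib_i-n\Bigr)\Bigr\}.
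\]
Let $f$ be proportional to $f_0\exp(\beta\sum_{i<j}b_ib_j)$, where $\beta>0$. The exponent is supermodular in $s$, so $f$ is affiliated. Given $\varepsilon\in(0,1)$, choose $\beta$ so small that $|f/f_0-1|\le\varepsilon$ everywhere.

We first show that $\Rb=W_n$, following Cr\'emer and McLean (1988) and McAfee, McMillan and Reny (1989). The law of $b_{-1}$ given $s_1$ depends only on $b_1$. It is proportional to $w(b_{-1})\exp(\beta b_1\sum_{j\ge2}b_j)$ for a positive function $w$. The sum $\sum_{j\ge2}b_j$ takes each of the values $0,\ldots,M$, so these $M+1$ laws are linearly independent by the Vandermonde determinant. Hence there is a function $T(b_{-1})$ with $\E[T\mid s_1]=\E[v\mid s_1]$ for all $s_1$. Always selling to agent $1$ at the price $T$ is BIC and IIR, and it earns $\E v=W_n$.

Now take an EPIC and EPIR mechanism. Where $v<1$, raising $s_i$ by $\tau$ multiplies $v$ by $e^\tau$. Thus
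\[
u_i(s_i+\tau,s_{-i})\ge u_i(s)+(e^\tau-1)\,q_i(s)v(s)\one\{v(s)<1\}.
\]
Since $u_i\ge0$, we have $\E_0u_i(s_i+\tau,s_{-i})\le e^\tau\E_0u_i$. Together these give $\E_0u_i\ge\E_0[q_iv\one\{v<1\}]$. Revenue under $f$ is surplus less the agents' payoffs, so it is at most
\[
(1+\varepsilon)\,\E_0\Bigl[v\sum_iq_i\Bigr]-(1-\varepsilon)\,\E_0\Bigl[v\one\{v<1\}\sum_iq_i\Bigr]\le\E_0\one\{v=1\}+2\varepsilon.
\]
Also $W_n\ge\E_0v-\varepsilon$, and so $W_n-\Rep\ge\E_0[v\one\{v<1\}]-3\varepsilon$. When $\sum_is_i<n$, we have $\exp(\sum_is_i-n-n\tau)\le v<1$. Therefore
\[
W_n-\Rep\ge e^{-n\tau}\int_0^ne^{x-n}\psi(x)\,dx-3\varepsilon=e^{-n\tau}\kappa_n-3\varepsilon.
\]
Letting $M\to\infty$ and $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
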